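# When Surrogate Min-Max Duality Implies Surrogate Strong Duality for Differentiable Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a differentiable cone-convex constraint on a Banach space, with a finite-dimensional ordering cone and no further set constraint. We ask for which cones surrogate min-max duality for all continuous convex objectives forces surrogate strong duality for all upper semicontinuous quasiconvex objectives. The implication holds for polyhedral cones, and both dualities are then equivalent to the convexity of the union of two explicit convex sets. For every other semialgebraic cone it fails, already for a real analytic constraint in three variables. For a closed convex cone in dimension at most three, it holds if and only if no line touches the cone at a single point with contact satisfying a Dini condition. Examples show that this criterion does not extend to dimension four and that differentiability cannot be omitted.

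**Key words:** *surrogate strong duality, surrogate min-max duality, constraint qualification, ordering cone, Dini condition.*

**Mathematics Subject Classification:** *90C46, 90C25, 90C26, 52A20.*

## 1 Introduction

A duality theorem may be required for all objectives in a class, or only for those which attain their minimum. The first requirement is called strong duality, and the second min-max duality. For Lagrange duality they lead to different constraint qualifications: CCCQ and [CQ2] for vector-valued constraints, and the Farkas–Minkowski (FM) and locally Farkas–Minkowski (LFM) conditions for scalar ones, see [2, 6, 8, 9].

Surrogate duality [5, 7, 11] keeps one aggregated constraint instead of adding it to the objective. Suzuki and Kuroiwa [17] characterized surrogate strong duality for upper semicontinuous (usc) quasiconvex objectives by a condition called S-CCCQ. They also characterized surrogate min-max duality for continuous convex objectives by a weaker condition, S-BCQ. In [18] they proved that min-max duality and strong duality become equivalent once all usc quasiconvex objectives are admitted. For convex objectives the difference remains, by Examples 4.7, 4.9 and 4.11 of [18]. Each of these examples consists of infinitely many differentiable inequalities.

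This suggests the following question, which we have not found in the literature. *For which finite-dimensional ordering cones $K$ does S-BCQ imply S-CCCQ for every differentiable $K$-convex constraint $g(x)\in-K$?* We say that such cones have the min-max property.

We answer the question for semialgebraic cones of any dimension and for all cones in dimension at most three. A semialgebraic cone has the min-max property exactly when it is polyhedral (Theorem 4.5). Thus the two conditions agree for finitely many differentiable convex inequalities, but differ for a single $2\times2$ matrix inequality. In the polyhedral case, both say that the union of two explicit convex relaxations of the feasible set is convex (Theorem 3.2). In dimension three, some nonpolyhedral cones also have the property, and the dividing line is the convergence of an integral (Theorem 4.6). For general cones in higher dimensions we obtain only a necessary condition.

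Several ingredients come from earlier work. One of our two relaxations is a step of the facial reduction of Borwein and Wolkowicz [1]. The other treats separately certain constraints which vanish on the feasible set, in the spirit of Wolkowicz [19]. The statement on Lagrange duality in Theorem 3.2 is a by-product, related to [19] and to W. Li's study of Abadie's condition [10]. For affine conic systems, Pataki [13] explained the failure of Lagrange strong duality by tangent directions of the cone which are not feasible directions. Our counterexamples also start from such a direction. Here, however, min-max duality has to be preserved, and the order of contact becomes decisive.

Section 2 fixes the notation and collects the tools. Section 3 treats finite systems, and Section 4 general cones. Section 5 compares the results with earlier ones and gives examples.

## 2 Preliminaries

Throughout, $X$ is a real Banach space, $Y$ is a finite-dimensional Euclidean space, and $K\subset Y$ is a closed convex cone with dual cone $K^+$. We write $\operatorname{ri}$ for the relative interior. For a convex set $S\subset X$, put $\sigma_S(v)=\sup_{x\in S}v(x)$, and for $x\in S$ put
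$$N_S(x)=\{v\in X^*\mid v(x)=\sigma_S(v)\}.$$
A polyhedron is a finite intersection of closed half-spaces, possibly the whole space. *Differentiable* means continuous and Gâteaux differentiable on $X$.

Let $g:X\to Y$ be continuous and $K$-convex, that is, $\lambda g:=\lambda\circ g$ is convex for each $\lambda\in K^+$. Let $C\subset X$ be closed and convex, and put
$$A=C\cap g^{-1}(-K),\qquad B_\lambda=\{x\in C\mid \lambda g(x)\le0\}.$$
We always assume that $A\neq\emptyset$. Surrogate strong duality for $f:X\to\overline{\mathbb R}$ is the equality
$$\inf_A f=\max_{\lambda\in K^+}\inf_{B_\lambda}f.$$
When $f$ attains its minimum on $A$, it is called surrogate min-max duality.

We call $\lambda\in K^+$ a *multiplier of $v\in X^*$ at $x\in A$* if
$$v(y-x)\le\lambda g(y)\quad\text{for all }y\in C. \tag{2.1}$$
This forces $\lambda g(x)=0$. If $C=X$ and $g$ is differentiable, (2.1) means that $\lambda g(x)=0$ and $\lambda g'(x)=v$.

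We use the constraint qualifications in the following forms. They are the duality statements for linear objectives, and are equivalent to the original definitions, see [8, 17, 18].

- **S-CCCQ:** for each $v\in X^*$, some $\lambda\in K^+$ satisfies $\sigma_{B_\lambda}(v)=\sigma_A(v)$.
- **S-BCQ:** for each $x\in A$ and $v\in N_A(x)$, some $\lambda\in K^+$ satisfies $v\in N_{B_\lambda}(x)$.
- **CCCQ:** whenever $\sigma_A(v)<\infty$, some $\lambda\in K^+$ satisfies $v-\sigma_A(v)\le\lambda g$ on $C$.
- **[CQ2]:** for each $x\in A$, every $v\in N_A(x)$ has a multiplier at $x$.

For $K=\mathbb R^m_+$, the last two conditions are FM and LFM. Clearly CCCQ implies S-CCCQ and [CQ2], and each of these implies S-BCQ.

**Theorem 2.1** ([17, 18]). *S-CCCQ is equivalent to surrogate strong duality for all usc quasiconvex $f$. S-BCQ is equivalent to surrogate min-max duality for all real-valued continuous convex $f$ which attain their minimum on $A$.*

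We need two classical multiplier rules, see [15, 20].

**(S)** Let $\operatorname{int}K\ne\emptyset$, and let $Q\subset X$ be nonempty and convex. Suppose that no nonzero $\lambda\in K^+$ satisfies $\lambda g\ge0$ on $Q$; this is equivalent to the Slater condition. If $v\le\alpha$ on $Q\cap g^{-1}(-K)$, then $v-\alpha\le\lambda g$ on $Q$ for some $\lambda\in K^+$.

**(F)** Let $C$ be a polyhedron, and let $\ell_j$ be finitely many continuous affine functions. If a continuous convex $\varphi:X\to\mathbb R$ is nonnegative on the nonempty set $\{y\in C\mid \ell_j(y)\le0\ \forall j\}$, then $\varphi+\sum_j\nu_j\ell_j\ge0$ on $C$ for some $\nu_j\ge0$.

Rule (F) combines the sandwich theorem with the affine Farkas lemma.

Now consider the convex cone $\Lambda_0=\{\lambda\in K^+\mid\lambda g\ge0\text{ on }C\}$. Fix $\lambda_0\in\operatorname{ri}\Lambda_0$ and put
$$F=B_{\lambda_0},\qquad E=K\cap\ker\lambda_0 .$$
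Then $A\subset F$, and $F$ is the set where $\lambda_0g$ attains its minimum $0$ on $C$.

**Lemma 2.2.**

(i) *Every $\lambda\in\Lambda_0$ vanishes on $E$ and satisfies $F\subset B_\lambda$.*

(ii) *If S-BCQ holds and $x\in A$, then every $v\in N_A(x)\setminus N_F(x)$ has a multiplier at $x$.*

*Proof.* For small $\varepsilon>0$ we have $\lambda_0-\varepsilon\lambda\in\Lambda_0$. Hence $0\le\varepsilon\lambda\le\lambda_0$ on $K$ and $\varepsilon\lambda g\le\lambda_0g$ on $C$, which gives (i).

For (ii), take $\lambda\in K^+$ with $v\in N_{B_\lambda}(x)$. By (i), $\lambda\notin\Lambda_0$. So (S) applies to the single constraint $\lambda g\le0$ on $C$. □

The next lemma is a well-known form of the Brøndsted–Rockafellar theorem [3].

**Lemma 2.3.** *If $\sigma_A(v)<\infty$, there are $x_k\in A$ and $v_k\in N_A(x_k)$ with $\|v_k-v\|\to0$ and $v_k(x_k)\to\sigma_A(v)$.*

*Proof.* Given $\varepsilon>0$, take $z\in A$ with $v(z)>\sigma_A(v)-\varepsilon$, and put $\eta=\varepsilon/(1+\|z\|)$. Ekeland's principle gives $x\in A$ which maximizes $v-\eta\|\cdot-x\|$ on $A$ and satisfies $\eta\|x-z\|\le v(x)-v(z)$. By the sum rule, some $\tilde v\in N_A(x)$ has $\|\tilde v-v\|\le\eta$. Finally, $|\tilde v(x)-\sigma_A(v)|\le\eta\|x\|+\varepsilon\le3\varepsilon$. □

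## 3 Surrogate Duality for Finite Differentiable Systems

In this section $K=\mathbb R^m_+$, the convex functions $g_1,\dots,g_m$ are differentiable, and $C$ is a polyhedron. Let $J=\{j\mid\lambda_{0j}>0\}$. By Lemma 2.2, every element of $\Lambda_0$ is supported in $J$.

For $j\in J$, the function $g_j$ vanishes on $A$. Its tangent function
$$\ell_j(y)=g_j'(x)(y-x)$$
does not depend on $x\in A$ (compare Mangasarian [12]). Indeed, given two points of $A$, the tangent function at their midpoint is a minorant of $g_j$ which vanishes at the midpoint. It therefore vanishes at both points, and is the tangent function at both. We define
$$P=\{y\in C\mid \ell_j(y)\le0\ (j\in J),\ \ g_i(y)\le0\ (i\notin J)\}.$$

**Lemma 3.1.**

(i) *$A=F\cap P$.*

(ii) *If $v$ has a multiplier at $x\in A$, then $v\in N_P(x)$.*

(iii) *If $\sigma_P(v)\le\alpha<\infty$, then $v-\alpha\le\mu g$ on $C$ for some $\mu\in\mathbb R^m_+$.*

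*Proof.* (i) Since $\ell_j\le g_j$, we have $A\subset F\cap P$. The points of $A$ minimize $\lambda_0g$ on $C$, so $\sum_{j\in J}\lambda_{0j}\ell_j\ge0$ on $C$. For $y\in F$, it follows that
$$0=\sum_{j\in J}\lambda_{0j}g_j(y)\ge\sum_{j\in J}\lambda_{0j}\ell_j(y)\ge0 .$$
Hence $g_j=\ell_j$ on $F$ for each $j\in J$, and $F\cap P\subset A$.

(ii) Let $\mu$ be the multiplier. Then $\mu_ig_i(x)=0$ for all $i$, and $x$ minimizes $\mu g-v$ on $C$. Thus, for $y\in P$,
$$v(y-x)\le\mu g'(x)(y-x)\le\sum_{j\in J}\mu_j\ell_j(y)+\sum_{i\notin J}\mu_ig_i(y)\le0 .$$

(iii) Let $Q=\{y\in C\mid\ell_j(y)\le0\ (j\in J)\}$. Suppose that $\sum_{i\notin J}\mu_ig_i\ge0$ on $Q$, with all $\mu_i\ge0$. By (F) and $\ell_j\le g_j$, these coefficients extend to an element of $\Lambda_0$, so they are all zero. Therefore (S) applies on $Q$ to the constraints with $i\notin J$. It gives $\mu_i\ge0$ with $v-\alpha\le\sum_{i\notin J}\mu_ig_i$ on $Q$; this is trivial if there are no such constraints. Another application of (F) and $\ell_j\le g_j$ completes the proof. □

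The feasible set is thus the intersection of $F$ and $P$. The following theorem shows that surrogate duality is decided by their union.

**Theorem 3.2.** *For finitely many differentiable convex inequalities over a polyhedron $C$ in a Banach space, the following are equivalent:*

(i) *S-CCCQ holds,*

(ii) *S-BCQ holds,*

(iii) *$F\cup P$ is convex.*

*Moreover, FM, LFM and the inclusion $P\subset F$ are equivalent.*

*Proof.* We already know that (i) implies (ii).

Assume (ii). Lemmas 2.2 and 3.1 give
$$N_A(x)=N_F(x)\cup N_P(x)\quad\text{for all }x\in A. \tag{3.1}$$
Suppose that $p\in F$, $q\in P$ and $[p,q]\not\subset F\cup P$. Then $[p,q]$ misses $A$, because a point $z\in A\cap[p,q]$ would give $[p,z]\subset F$ and $[z,q]\subset P$. By strong separation, some $v$ satisfies $\min\{v(p),v(q)\}>\sigma_A(v)$. For large $k$, the functionals of Lemma 2.3 satisfy $\min\{v_k(p),v_k(q)\}>v_k(x_k)$. This contradicts (3.1), so (iii) holds.

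Assume (iii). We use the classical identity $\sigma_{F\cap P}=\min\{\sigma_F,\sigma_P\}$ for convex unions (compare [16]). It holds because a segment joining $F$ to $P$ is covered by these two closed sets, and so meets $F\cap P$. If $\sigma_A(v)=\sigma_F(v)$, then $\lambda_0$ has the property required by S-CCCQ. Otherwise $\sigma_A(v)=\sigma_P(v)<\infty$, and Lemma 3.1 (iii) provides a suitable $\mu$. This proves (i).

Finally, LFM gives $N_A(x)\subset N_P(x)$ for all $x\in A$ by Lemma 3.1 (ii). Lemma 2.3 then gives $\sigma_P\le\sigma_A$, so $P=A\subset F$. If $P\subset F$, then $P=A$, and Lemma 3.1 (iii) is FM, which implies LFM. □

**Corollary 3.3.** *Let $X=C=\mathbb R^n$, and let $g_1,\dots,g_m$ be convex and real analytic. Then S-BCQ holds if and only if FM holds or $A=F$. In the latter case $A$ is an affine subspace.*

*Proof.* By analyticity, $F$ contains the line through any two of its points, so it is affine. Suppose that $F\cup P$ is convex and FM fails, and take $q\in P\setminus F$. For each $x\in F$, the segment $(x,q]$ misses $F$ and therefore lies in $P$. Since $P$ is closed, $F\subset P$, that is, $A=F$. The converse is clear. □

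## 4 Ordering Cones with the Min-Max Property

From now on, $C=X$.

**Definition 4.1.** The cone $K$ has the *min-max property* if S-BCQ implies S-CCCQ for every Banach space $X$ and every differentiable $K$-convex $g:X\to Y$ with $A\ne\emptyset$.

Polyhedral cones have this property. Indeed, if $\lambda^1,\dots,\lambda^m$ generate $K^+$, then the system $\lambda^ig\le0$ has the same surrogate constraints as $g$, and Theorem 3.2 applies.

**Definition 4.2.** A line $e+\mathbb Ru\subset Y$, with $u\ne0$, is a *Dini tangent* of $K$ if its intersection with $K$ is $\{e\}$ and
$$\int_{-1}^1\frac{\rho(s)}{s^2}\,ds<\infty,\qquad\text{where }\rho(s)=\operatorname{dist}(e+su,K).$$

For any $e\in K$, the function $\rho$ is convex and $0\le\rho(s)\le|s|\,\|u\|$. So $\bar\rho(s)=\rho(s)+\rho(-s)$ is nondecreasing for $s\ge0$. For any $s_0>0$ and $\theta\in(0,1)$, the integral is therefore finite if and only if
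$$\sum_{k\ge0}\theta^{-k}\bar\rho(\theta^ks_0)<\infty. \tag{4.1}$$

For a Dini tangent, convexity gives $\rho(s)=o(s)$. Thus $\pm u$ belong to the tangent cone of $K$ at $e$, but are not feasible directions. In particular, $u\in\operatorname{span}K$, $e\notin\operatorname{ri}K$, and $K$ does not coincide with a polyhedron near $e$. Also $-e\notin K$, since otherwise the tangent cone at $e$ would be $K$ itself, and $e+u$ would belong to $K$.

We first show that a Dini tangent is an obstruction in every dimension.

**Theorem 4.3.** *If $K$ has a Dini tangent, then some $K$-convex $C^1$ map $g:\mathbb R^3\to Y$ satisfies S-BCQ but not S-CCCQ. If moreover $\rho(s)=O(s^2)$ as $s\to0$, then $g$ can be chosen real analytic.*

*Proof.* **Step 1: the multipliers.** Suppose that $\alpha e+\beta u\in K$. Adding a large multiple of $e$ and rescaling gives a point of $K$ on the tangent line, so $\beta=0$. Since $-e\notin K$,
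$$\{(\alpha,\beta)\mid\alpha e+\beta u\in K\}=\mathbb R_+\times\{0\}.$$
This set is the dual of the convex cone $\{(\lambda(e),\lambda(u))\mid\lambda\in K^+\}$. The latter is therefore dense in $\mathbb R_+\times\mathbb R$, and by convexity
$$\{(\lambda(e),\lambda(u))\mid\lambda\in K^+\}\supset(0,\infty)\times\mathbb R. \tag{4.2}$$

Choose $w\in\operatorname{ri}K$ such that $K$ contains the closed unit ball of $\operatorname{span}K$ centered at $w$. Then
$$e+su+\rho(s)w\in K\quad\text{for all }s\in\mathbb R. \tag{4.3}$$
The plane spanned by $e$ and $u$ misses $\operatorname{ri}K$. By separation, some $\bar\lambda\in K^+$ satisfies $\bar\lambda(e)=\bar\lambda(u)=0<\bar\lambda(w)$.

**Step 2: an auxiliary function.** We construct a convex $C^1$ function $c\ge0$ on $\mathbb R^2$ such that

(a) $c(\xi,0)=0$ for $|\xi|\le1$, and $c(\xi,\eta)>0$ for $\eta\ne0$;

(b) $t\mapsto c(\xi+t,\eta+st)-\rho(s)t^2$ is convex for all $\xi,\eta,s$.

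If $\rho(s)=O(s^2)$, then $\rho(s)\le Ls^2$ on $\mathbb R$ for some $L>0$, and we take $c=L\eta^2$.

In general, let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. Put
$$\Gamma(\xi,\eta)=H(\eta)+H\big(\max\{0,\ \xi^2-1+2H(\eta)\}\big).$$
This function is nonnegative, convex and $C^1$. It vanishes on $[-1,1]\times\{0\}$, and satisfies $|\partial_\xi\Gamma|\le4|\xi|$ and $|\partial_\eta\Gamma|\le10$. Define
$$c(\xi,\eta)=\|u\|\eta^2+\sum_{k\ge1}\bar\rho(2^{1-k})\,\Gamma(\xi,2^k\eta).$$
By (4.1), the series and the series of its gradients converge locally uniformly. Hence $c$ is convex and $C^1$, and (a) holds.

Property (b) is clear for $s=0$. For $|s|\ge1$ it follows from the term $\|u\|\eta^2$. Now let $2^{-k}\le|s|\le2^{1-k}$, and put $\gamma(t)=\Gamma(\xi+t,2^k(\eta+st))$. Where $|2^k(\eta+st)|<1$, the first summand of $\gamma$ has second derivative $2\cdot4^ks^2\ge2$. Where $|2^k(\eta+st)|>1$, the second summand has second derivative $4$. Thus $\gamma(t)-t^2$ is $C^1$ and convex on each of three consecutive intervals, so it is convex. Since $\bar\rho(2^{1-k})\ge\rho(s)$, (b) follows.

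The map $G(\xi,\eta)=\xi^2e+\xi\eta u+c(\xi,\eta)w$ is $K$-convex. Indeed, along a line with direction $(1,s)$ it equals an affine map plus
$$t^2\big(e+su+\rho(s)w\big)+\big(c(\xi+t,\eta+st)-\rho(s)t^2\big)w,$$
and (4.3) and (b) apply. Along a vertical line it is an affine map plus a convex function times $w$.

**Step 3: the constraint.** Put $a(x)=x_2^2-x_2+\exp(-x_1)$ and
$$g(x)=a(x)\,e+x_2x_3\,u+c(x_2,x_3)\,w .$$
Since $g(x)=G(x_2,x_3)+(\exp(-x_1)-x_2)e$, this map is $K$-convex. By (a), $B_{\bar\lambda}\subset\{x_3=0\}$, and $g=ae$ on $B_{\bar\lambda}$. Since $a(x)\le0$ implies $0<x_2<1$, we obtain
$$A=\{x\mid a(x)\le0,\ x_3=0\}.$$

Let $x\in A$ and $v\in N_A(x)$. Since $a$ takes negative values and does not depend on $x_3$, we have $v=t\,a'(x)+(0,0,s)$ with $t\ge0$, $ta(x)=0$ and $s\in\mathbb R$. If $t=0$, then $v\in N_{B_{\bar\lambda}}(x)$. If $t>0$, use (4.2) to choose $\lambda\in K^+$ with $\lambda(e)=t$ and $\lambda(u)=s/x_2$. Both $c$ and its gradient vanish at $(x_2,0)$, so $\lambda g(x)=0$ and $\lambda g'(x)=v$. Hence S-BCQ holds.

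On the other hand, $\inf_A(x_2+x_3)=0$. Let $\lambda\in K^+$. If $\lambda(e)=0$, then $(0,-1,0)\in B_\lambda$. If $\lambda(e)>0$, then
$$\lambda g(x_1,t,-2t)=\lambda(e)\big(\exp(-x_1)-t\big)+o(t),$$
where the last term does not depend on $x_1$. This is negative for a small $t>0$ and a sufficiently large $x_1$. In both cases $B_\lambda$ contains a point with $x_2+x_3<0$, so S-CCCQ fails. □

In this construction, the derivative of the coefficient $x_2x_3$ of $u$ varies along the feasible set. The next lemma shows that, in dimension three, such a variation requires the Dini condition.

**Lemma 4.4.** *Let $\dim Y=3$, let $K$ be pointed, and let $g$ be differentiable. Suppose that $\lambda_0\neq0$ and $E=\mathbb R_+e$ with $e\ne0$. Take a basis $e,u,w$ of $Y$ with $\lambda_0(u)=0$ and $\lambda_0(w)=1$, and write $g=ae+bu+cw$. If $b'$ is not constant on $F$, then $e+\mathbb Ru$ is a Dini tangent of $K$.*

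*Proof.* The line lies in $\ker\lambda_0$, so it meets $K$ only at $e$. Note that $c=\lambda_0g\ge0$ and $F=\{c=0\}$.

Choose $d\in X$ and a segment in $F$ on which $\beta(x)=b'(x)d$ is not constant. Since $K^+$ spans $Y^*$, the function $b$ is a difference of differentiable convex functions. The derivative of such a convex function is norm-to-weak$^*$ continuous [14], so $\beta$ is continuous. Hence there are points $p,q$ of the open segment with $\beta(p)>\beta(q)$. For a small $\theta\in(0,1)$ we can write
$$q=\theta p+(1-\theta)z,\qquad p=\theta q+(1-\theta)\tilde z,\qquad z,\tilde z\in F.$$

By $K$-convexity,
$$\Delta(t):=\theta g(p+td)+(1-\theta)g(z)-g(q+\theta td)\in K.$$
Let $\Delta_a,\Delta_b,\Delta_c$ be its coordinates. We have $\Delta(0)\in E$, so $\Delta_b(0)=0$. Therefore
$$\Delta_b(t)=\theta t\big(\beta(p)-\beta(q)\big)+o(t),\qquad \Delta_c(t)=\theta c(p+td)-c(q+\theta td)\ge0 .$$
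Define $\tilde\Delta$ in the same way, with $p,q,z$ replaced by $q,p,\tilde z$. Take $R>0$ which bounds $\Delta_a$ and $\tilde\Delta_a$ on $[0,1]$. Adding $(R-\Delta_a)e$ to $\Delta$ and dividing by $R$, we obtain
$$e+\frac{\Delta_b}{R}u+\frac{\Delta_c}{R}w\in K,\qquad\text{so}\qquad\rho\Big(\frac{\Delta_b}{R}\Big)\le\frac{\|w\|\Delta_c}{R}.$$
The same holds for $\tilde\Delta$.

Put $\delta=\theta(\beta(p)-\beta(q))/(2R)$. There is $t_0\in(0,1]$ such that $\Delta_b/R\ge\delta t$ and $\tilde\Delta_b/R\le-\delta t$ for $0<t\le t_0$. Let $\kappa(t)=\big(c(p+td)+c(q+td)\big)/t\ge0$. Adding the two estimates gives
$$\frac{\bar\rho(\delta t)}{t}\le\frac{\theta\|w\|}{R}\big(\kappa(t)-\kappa(\theta t)\big)\qquad(0<t\le t_0).$$
When summed over $t=\theta^kt_0$, the right-hand side telescopes. This proves (4.1). □

We now prove the two classification theorems.

**Theorem 4.5.** *For a semialgebraic closed convex cone $K$, the following are equivalent:*

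(i) *$K$ has the min-max property,*

(ii) *S-BCQ implies S-CCCQ for every real analytic $K$-convex $g:\mathbb R^3\to Y$ with $A\ne\emptyset$,*

(iii) *$K$ is polyhedral.*

*Proof.* It remains only to show that (ii) fails when $K$ is not polyhedral. Take $w\in\operatorname{ri}K$, and define
$$\Psi(y)=\min\{t\mid y+tw\in K\},\qquad y\in\operatorname{span}K .$$
Since $K$ is not a subspace, $\Psi$ is finite. It is convex and semialgebraic, and $K=\{\Psi\le0\}$. By cell decomposition [4], $\Psi$ is $C^2$ on a dense open subset of $\operatorname{span}K$ with finitely many components.

If the Hessian vanished on this set, then $\Psi$ would be the maximum of finitely many affine functions, and $K$ would be polyhedral. So $\Psi''(z)[d,d]>0$ for some $z$ in this set and some $d$. Put $e=z+\Psi(z)w$ and $u=d+(\Psi'(z)d)w$. Then
$$\Psi(e+su)=\Psi(z+sd)-\Psi(z)-s\Psi'(z)d .$$
This is positive for $s\ne0$ and is $O(s^2)$ near $0$. Since $\rho(s)\le\|w\|\Psi(e+su)$, the analytic case of Theorem 4.3 applies. □

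**Theorem 4.6.** *Let $\dim Y\le3$. A closed convex cone $K\subset Y$ has the min-max property if and only if it has no Dini tangent.*

*Proof.* Necessity follows from Theorem 4.3. For sufficiency we may assume that $K$ is not polyhedral. Then $\dim Y=3$, and $K$ is pointed with nonempty interior.

Let $g$ be differentiable and satisfy S-BCQ. Fix $v\in X^*$ and put $\alpha=\sigma_A(v)$. We seek $\lambda\in K^+$ with $\sigma_{B_\lambda}(v)\le\alpha$. If $\lambda_0$ does not serve, then $v(p)>\alpha$ for some $p\in F$. Take $x_k$ and $v_k$ from Lemma 2.3. Then
$$v_k(y-x_k)\to v(y)-\alpha\quad\text{for all }y\in X. \tag{4.4}$$
After discarding finitely many terms, $v_k\notin N_F(x_k)$. By Lemma 2.2, $v_k$ has a multiplier $\mu_k$ at $x_k$.

Let $D=K^++\mathbb R\lambda_0$. The dual cone of $D$ is $E$, so $\operatorname{int}E^+\subset D\subset E^+$. We first prove the following.

**Claim.** *The required $\lambda$ exists if there is a finitely generated cone $\Pi\subset D$ such that, for infinitely many $k$, some $\mu\in\Pi$ satisfies $\mu g(x_k)=0$ and $\mu g'(x_k)=v_k$.*

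Both $\lambda_0g$ and $\lambda_0g'$ vanish at $x_k$. We may therefore add multiples of $\lambda_0$ to the generators of $\Pi$, and assume that they are $\lambda^1,\dots,\lambda^m\in K^+$. Let $P$ be the set associated in Section 3 with the finite system $\lambda^ig\le0$, for which all $x_k$ are feasible. Lemma 3.1 (ii) and (4.4) give $\sigma_P(v)\le\alpha$. The Claim now follows from Lemma 3.1 (iii).

We distinguish cases according to $\dim E$. If $\dim E=0$, then $D=Y^*$ and the Claim applies. If $\dim E=3$, then $\Lambda_0=\{0\}$ by Lemma 2.2, and (S) applies.

**The case $\dim E=1$.** Write $g=ae+bu+cw$ as in Lemma 4.4. Since $K$ has no Dini tangent, $b'$ is constant on the convex set $F$. Hence $b$ has the same affine tangent function $\ell$ at all points of $F$. Since $g(A)\subset-E$, we have $\ell=b=0$ on $A$. Put
$$\hat a(y)=\sup_{x\in F}\{a(x)+a'(x)(y-x)\}.$$
As $\operatorname{int}E^+\subset D$, for each $W\in\mathbb R$ there is $\lambda^W\in K^+$ with $\lambda^W(e)=1$ and $\lambda^W(u)=W$. The convex function $\lambda^Wg$ dominates its tangent functions at the points of $F$, where $c$ and $c'$ vanish. Thus
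$$\hat a+W\ell\le\lambda^Wg\quad\text{on }X. \tag{4.5}$$
In particular, $\hat a$ is a finite continuous convex function. Moreover,
$$v_k(y-x_k)=\mu_k\big(g(x_k)+g'(x_k)(y-x_k)\big)\le\mu_k(e)\hat a(y)+\mu_k(u)\ell(y).$$
By (4.4), $v\le\alpha$ on $\{\hat a\le0,\ \ell=0\}$.

If $\hat a\ge0$ on $\{\ell=0\}$, then (F) and (4.5) give $\lambda^W\in\Lambda_0$ for some $W$. This contradicts Lemma 2.2 (i). Hence (S) and (F) give $U\ge0$ and $W\in\mathbb R$ with
$$v-\alpha\le U\hat a+W\ell\quad\text{on }X.$$
If $U>0$, then $\lambda=\lambda^{W/U}$ serves, by (4.5). If $U=0$, the affine function $v-W\ell$ is bounded above, hence constant. Then $v$ is constant on $A$, so it is normal to $A$ at every point, and S-BCQ provides $\lambda$.

**The case $\dim E=2$.** Let $e^1,e^2$ generate $E$, and write $g=ae^1+be^2+cw$ with $\lambda_0(w)=1$. For $y,z\in F$ and $\theta\in[0,1]$, the vector $\theta g(y)+(1-\theta)g(z)-g(\theta y+(1-\theta)z)$ lies in $E$. So $a$ and $b$ are convex on $F$. They are nonpositive on $A$.

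In the coordinates $(\mu(e^1),\mu(e^2),\mu(w))$ we have $D=D_0\times\mathbb R$, where $D_0\subset\mathbb R^2_+$ is a convex cone containing the open quadrant. Let $(U_k,W_k)\in D_0$ correspond to $\mu_k$, and put $a_k=a'(x_k)$ and $b_k=b'(x_k)$. Then
$$0\ne v_k=U_ka_k+W_kb_k,\qquad U_ka(x_k)=W_kb(x_k)=0 .$$

Passing to a subsequence, we may assume that $(U_k,W_k)/(U_k+W_k)$ converges. If the limit lies in $D_0$, then a tail of the sequence lies in a finitely generated subcone of $D_0$, and the Claim applies. By symmetry, it remains to consider the limit $(0,1)\notin D_0$. Then $U_k/W_k\to0$, and we may assume that $U_k,W_k>0$ for all $k$. Consequently $g(x_k)=0$.

Suppose that $a_k$ and $b_k$ are linearly dependent, so that both are multiples of $v_k$. They cannot have opposite signs. Otherwise some $\lambda\in K^+$ with $\lambda(e^1),\lambda(e^2)>0$ would satisfy $\lambda g(x_k)=0$ and $\lambda g'(x_k)=0$. It would belong to $\Lambda_0$, contrary to Lemma 2.2 (i). Thus $v_k$ is a positive multiple of $a_k+b_k$. If this happens infinitely often, the Claim applies with $\Pi=\mathbb R_+(1,1)\times\mathbb R$.

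We finish by showing that $a_k$ and $b_k$ cannot be independent for all large $k$. Suppose that they are. Convexity of $b$ on $F$ gives $b_k\in N_A(x_k)$. Since $(0,1)\notin D_0$, the functional $b_k$ has no multiplier at $x_k$. So $b_k\in N_F(x_k)$ by Lemma 2.2 (ii). Therefore
$$v_k(p-x_k)\le U_ka_k(p-x_k)\le U_ka(p).$$
By (4.4), $\liminf U_k>0$, and hence $W_k\to\infty$. For $y\in F$, divide the inequality
$$v_k(y-x_k)\le U_ka(y)+W_kb(y)$$
by $W_k$ and let $k\to\infty$. This gives $b\ge0$ on $F$. So $x_k$ minimizes $b$ on $F$, and $-b_k\in N_F(x_k)$ as well. It follows that
$$U_ka_k-b_k=v_k-(W_k+1)b_k\in N_A(x_k)\setminus N_F(x_k).$$
By Lemma 2.2 (ii), this functional is a nonnegative combination of $a_k$ and $b_k$. This contradicts their independence. □

**Remark 4.7.** The counterexample in Theorem 4.5 needs only one point near which $\Psi$ is $C^2$ with nonzero Hessian. Hence the exponential cone, and the $\ell_p$-norm cones of dimension at least three with $1<p<\infty$, also lack the min-max property.

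## 5 Comparisons

The Venn diagram in [18] distinguishes FM from LFM, and S-CCCQ from S-BCQ. By Theorem 3.2, both distinctions disappear for finite differentiable systems. Table 1 shows what happens for other classes of constraints.

| constraint ($C=X$) | does S-BCQ always imply S-CCCQ? | reference |
|---|---|---|
| infinitely many affine inequalities | no | [18, Example 4.7] |
| finitely many differentiable convex inequalities | yes | Theorem 3.2 |
| $g$ differentiable, $K$ semialgebraic | iff $K$ is polyhedral | Theorem 4.5 |
| $g$ differentiable, $\dim Y\le3$ | iff $K$ has no Dini tangent | Theorem 4.6 |
| $g$ continuous, $\dim Y<\infty$ | iff $K$ is a subspace or a half-space | Example 5.5 |

Table 1. When S-BCQ implies S-CCCQ

**Example 5.1** (the union criterion). On $\mathbb R$, let $g_1(x)=\max\{x,0\}^2$ and $g_2(x)=-x-1$. Then $F=(-\infty,0]$ and $P=[-1,\infty)$. The union is convex, but neither set contains the other. So S-CCCQ holds and LFM fails, and Corollary 3.3 does not extend to $C^1$ constraints.

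On $\mathbb R^2$, let $g_1(x)=\max\{x_1,0\}^2$ and $g_2(x)=x_2$. Then $F=\{x_1\le0\}$ and $P=\{x_2\le0\}$, so S-BCQ fails.

**Example 5.2** (a matrix inequality with S-BCQ and not S-CCCQ). Let $K$ be the cone of positive semidefinite $2\times2$ matrices, and let
$$g(x)=\begin{pmatrix}x_2^2-x_2+\exp(-x_1)&x_2x_3\\x_2x_3&x_3^2\end{pmatrix}.$$
This map is $K$-convex because $z\mapsto zz^{\top}$ is. Step 3 of the proof of Theorem 4.3 applies unchanged, with $c=\eta^2$ and
$$e=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad u=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad w=\bar\lambda=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Thus surrogate min-max duality holds for every continuous convex objective which attains its minimum, while surrogate strong duality fails for $x_2+x_3$. The pair $e,u$ is the simplest pair of excluded matrices in [13].

**Example 5.3** (the Dini threshold). For $r>0$, let $K_r\subset\mathbb R^3$ be the closed convex cone generated by
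$$e=(1,0,0)\quad\text{and}\quad(1,\ \pm2^{-k},\ 2^{-k}k^{-r}),\qquad k=1,2,\dots.$$
In the plane $y_1=1$, the slopes between consecutive points on either side have absolute value $2k^{-r}-(k+1)^{-r}$, which decreases to $0$. So all these points generate extreme rays. The cone is locally polyhedral outside $\mathbb R_+e$, and its tangent cone at $e$ is $\{y_3\ge0\}$.

A Dini tangent must therefore lie in $\{y_3=0\}$ and pass through a positive multiple of $e$. By homogeneity, it suffices to test the line $e+\mathbb R(0,1,0)$. For this line, $\bar\rho(2^{-k})$ lies between two positive constant multiples of $2^{-k}k^{-r}$. By (4.1) and Theorem 4.6, the nonpolyhedral cone $K_r$ has the min-max property if and only if $r\le1$.

The last two examples use a discrete version of [18, Example 4.7]. Put
$$h_k(x_1,x_2)=2k-x_1-k^2x_2,\qquad A_0=\{x\in\mathbb R^2\mid h_k(x)\le0,\ k=1,2,\dots\}.$$
We have $x_2>0$ on $A_0$, and $(1/t,t)\in A_0$ for all $t>0$. Hence $\inf_{A_0}x_2=0$. Near a point of $A_0$, all but finitely many $h_k$ are negative. So, for $x\in A_0$ and $n\in N_{A_0}(x)$, the function $n(\cdot-x)$ is a finite nonnegative combination of the $h_k$.

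**Example 5.4** (Theorem 4.6 fails in dimension four). Let
$$K=\{y\in\mathbb R^4\mid y_2\ge0,\ y_4\ge0,\ y_1-2ky_2+k^2y_3+k^3y_4\ge0\ \ (k\ge1)\},$$
and let $g(x)=-(x_1,1,x_2,0)$. Then $A=A_0$, and [CQ2] holds.

After the $k$-th inequality is divided by $k^3$, the functionals defining $K$ form a compact set, and each is at least $1$ at $(1,1,1,1)$. So the convex cone they generate is closed, and equals $K^+$. Consequently, each $\lambda g$ is either a nonpositive constant or an affine function with a negative coefficient of $x_1$. In both cases $\inf_{B_\lambda}x_2=-\infty$, so S-CCCQ fails.

Nevertheless, $K$ has no Dini tangent. It is locally polyhedral at its points with $y_4>0$ or $y_3>0$. Its only other nonzero points are $e=(t,0,0,0)$ with $t>0$. If $\pm u$ are tangent directions at such a point, then $u_2=u_4=0$. Choosing the sign so that $u_3\ge0$, we get $e+su\in K$ for small $s>0$.

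We do not know a criterion for the min-max property which covers all cones of dimension four or more.

**Example 5.5** (nondifferentiable constraints). If $K$ is a subspace, the constraint is a finite affine system. If $K$ is a half-space, it is a single inequality. In both cases S-CCCQ always holds. For every other $K$, we construct a continuous $K$-convex map which satisfies [CQ2] but not S-CCCQ.

Take $w\in\operatorname{ri}K$. The set $\{\lambda\in K^+\mid\lambda(w)=1\}$ is nonempty, since $-w\notin K$. If it were a singleton, then $K^\perp=\{0\}$ and $w\in\operatorname{int}K$, so $K^+$ would be a ray and $K$ a half-space. Hence it has two distinct elements $\lambda_\pm$. They are linearly independent, so $\lambda_\pm(u)=\pm1$ for some $u\in Y$. Put
$$h=\sup_{k\ge1}k^{-3}h_k,\qquad g(x)=h(x_1,x_2)\,w+x_3\,u .$$
The function $h$ is finite, convex and nonnegative, with zero set $A_0$. Since $\lambda_\pm g=h\pm x_3$, we have $A=A_0\times\{0\}$.

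Let $(n,s)$ be normal to $A$ at $(\bar x,0)$. For a sufficiently large $U\ge|s|$ we have $n(\cdot-\bar x)\le Uh$. Then $\frac{U+s}{2}\lambda_++\frac{U-s}{2}\lambda_-$ is a multiplier, so [CQ2] holds.

Finally, $\inf_A(x_2+x_3)=0$. Let $\lambda\in K^+$. If $\lambda(u)\ge0$, then $B_\lambda\supset A_0\times(-\infty,0]$. If $\lambda(u)<0$, then $(x_1,-2,1)\in B_\lambda$ for large $x_1$, because $h(x_1,-2)\to0$ as $x_1\to\infty$. In both cases $\inf_{B_\lambda}(x_2+x_3)<0$, so S-CCCQ fails. In particular, two nondifferentiable convex inequalities on $\mathbb R^3$ suffice to separate S-BCQ from S-CCCQ.
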